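# The statistical query complexity of local Clifford circuits under readout noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how hard it is to learn the output distribution of a local Clifford circuit whose measurements are unreliable. The circuits are one-dimensional brickwork circuits with perfect gates, and each measured bit is flipped independently with a known constant probability $p\in(0,1/2)$. The cost of a learner is the larger of its number of statistical queries and its inverse tolerance. For $n$ qubits, depth $d$ and constant accuracy, we prove that the optimal worst-case cost is
$$
n^{\kappa^{\,d\pm O(\sqrt d)}},\qquad \kappa=\bigl(4p(1-p)\bigr)^{-2/3}.
$$
This holds from a sufficiently large constant depth up to depth $(1-\gamma)\log_\kappa n$, for any fixed $\gamma>0$. The lower bound hides a parity in a convolutional code. The matching learner uses the fact that at most one parity in a region can be protected by more than two thirds of its bits. For arbitrary gates we prove an upper bound with $3d/2$ in place of $d$. Hence, for every gate set containing the Clifford group, the cost is polynomial exactly when the depth is bounded. Assuming that learning parity with noise is hard, learning an evaluator from samples is also hard at logarithmic depth.

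## 1. Introduction

A quantum circuit $U$ defines the Born distribution $P_U(x)=|\langle x|U|0^n\rangle|^2$. Generative models of this form are commonly trained through estimated expectation values, which makes the statistical query (SQ) model a natural setting for studying their limits.

Hinsche et al. [1] showed that learning the Born distributions of depth-$d$ brickwork Clifford circuits, with $d=O(n)$, takes $\tau^2 2^{\Omega(d)}$ queries of tolerance $\tau$. They also showed that Gaussian elimination learns the same distributions from samples. They conjectured that logarithmic depth is easy for SQ learners, and asked what can still be learned in the presence of noise.

Noise changes this problem substantially. The hard instances of [1] are random stabilizer states on $k=\Theta(d)$ qubits. After bit flips at rate $p$, their expected $\chi^2$-divergence from uniform is at most $\bigl((1+(1-2p)^2)/2\bigr)^k$, so there is nothing left to learn. A classical sampling trick gives much stronger noiseless bounds, and already contradicts the conjecture (Section 5.1). However, noise erases those instances too. One might therefore expect an unreliable readout to make local circuits easy to learn. We determine how much hardness actually remains.

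### 1.1 Overview of this work

> **Problem (informal).** The output of an unknown depth-$d$ brickwork circuit on a line of $n$ qubits is measured, and each bit is flipped independently with known probability $p$. Given statistical queries to the resulting distribution, find a distribution close to it in total variation distance.

The same distributions arise from single-qubit depolarizing noise applied just before measurement. The gates themselves are noiseless throughout.

### 1.2 Main results

**Result 1 (informal version of Theorems 1 and 3).** *For Clifford gates, constant accuracy and $d_0\le d\le(1-\gamma)\log_\kappa n$, the optimal cost is $n^{\kappa^{d\pm O(\sqrt d)}}$.*

Thus a singly exponential lower bound without noise can be improved to a doubly exponential one with noise, and the base $\kappa$ cannot be improved. The cost is superpolynomial at every unbounded depth, and it reaches $\exp(n^{1-o(1)})$ at depth $\log_\kappa n$.

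**Result 2 (informal version of Theorem 4 and Corollary 1).** *For arbitrary two-qubit gates the cost is at most $n^{\kappa^{3d/2+O(\sqrt d)}}$. For any gate set containing the Clifford group, it is polynomial if and only if $d=O(1)$.*

**Result 3 (informal version of Theorem 2).** *Learning an evaluator for the noisy Clifford distributions from samples, to small constant error, is as hard as learning parity with noise (LPN) in dimension $\kappa^{d-O(\sqrt d)}$, provided that $n$ is at least a constant multiple of $\kappa^d$.*

### 1.3 Proof techniques

Let $Z=2\sqrt{p(1-p)}$. Two strings at Hamming distance $h$ are confused with probability roughly $Z^h$, and one random bit can influence about $2d$ outputs. This suggests that a parity constraint can survive over a distance of about $Z^{-2d}$.

However, a long constraint is hard to find only if it has many competitors. Two independent parities protected by the same $2d$ bits give three nonzero error patterns, and one of them has weight at most $\frac23\cdot 2d$. The relevant length is therefore $Z^{-4d/3}=\kappa^d$.

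For the lower bound we attain this weight with the code $(u,b,u+b)$, applied to a sliding-window encoding of the hidden parity. For the upper bound we first find all constraints of length up to about $\kappa^d\log n$ by exhaustive search. We then show that the longer constraints that matter are determined by the short ones, except at a few locations that can be guessed.

### 1.4 Structure of this work

Section 2 discusses earlier work and Section 3 fixes definitions. The lower bounds are stated in Section 4, and the main one is proved in Section 5. Section 6 gives the learner, and Section 7 lists open questions. The remaining proofs are in the appendices.

## 2. Relation to existing work

**Lower bounds for Born distributions:** The bound of [1] has been extended to random circuits [3] and to quantum statistical queries [4]. These results concern noiseless circuits and become superpolynomial at superlogarithmic depth. LPN-hardness is known for evaluators of circuits with one $T$ gate at depth $n^{\Omega(1)}$ [2], building on [12], and for stabilizer states in a different access model [9].

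**Noise, decoding and Markov length:** Closest in spirit is the work of Kumar et al. [5]. They observe that decodable logical information obstructs learning by local queries, and prove unrestricted SQ hardness for parity-type distributions. They also show that one-dimensional distributions of finite Markov length are learnable. Our contribution is to determine how much a circuit of given depth can hide under noise, with matching bounds.

Shallow one-dimensional circuits at any positive noise rate are studied in [6] from the viewpoint of learning advantage, and in [7] from that of simulation; see also [8]. In view of [5, 6], we do not claim the qualitative constant-depth case of Theorem 4 as new. The purpose of that theorem is its dependence on $d$ and $p$.

**Tools from learning and coding theory:** We use the orthogonality method for SQ lower bounds [10, 11], the local parity sampler of Babai and of Boppana and Lagarias [13], cluster counting for sparse codes [15], and trellis-oriented bases [16]. The exponential decay of decoding errors with constraint length goes back to Viterbi [14]. The fraction $2/3$ is the two-dimensional case of the Plotkin bound. Searching for short dual codewords is standard in the blind reconstruction of convolutional codes [17]. Our learner must also recover dual codewords that are too long for such a search.

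## 3. Preliminaries

Fix $p,\epsilon\in(0,1/2)$ and $\gamma\in(0,1)$. Constants may depend on these three numbers and on nothing else. We put $Z=2\sqrt{p(1-p)}$ and $\kappa=Z^{-4/3}$. We write $U_A$ for the uniform distribution on $A$, and $P[\phi]=\mathbb E_{x\sim P}\phi(x)$.

### 3.1 Noisy circuits and statistical queries

A brickwork circuit acts on a line of $n$ qubits. Its layers alternate between the pairs $(2j-1,2j)$ and the pairs $(2j,2j+1)$. Its gates come from a set $\mathcal G\subseteq \mathrm U(4)$, for example the two-qubit Clifford group $\mathrm{Cl}(4)$.

Let $T_I$ be the channel that flips each bit in $I$ independently with probability $p$, extended linearly to signed measures. Put $T=T_{[n]}$ and $\tilde P=TP$. Let $\mathcal N(n,d,\mathcal G)$ be the class of all $\tilde P_U$, where $U$ is a brickwork circuit of depth $d$ over $\mathcal G$.

**Definition 1 (SQ cost).** A query of tolerance $\tau$ specifies $\phi:\{0,1\}^n\to[-1,1]$ and receives any number within $\tau$ of $\tilde P[\phi]$. A *learner* knows $n,d,p$ and is computationally unrestricted. For every target $\tilde P$ in the class and all valid answers, it must output a distribution within total variation distance $\epsilon$ of $\tilde P$, with probability at least $2/3$. We let $\mathrm{SQC}(n,d,\mathcal G)$ be the least $q$ such that $q$ queries of tolerance $1/q$ suffice for $\mathcal N(n,d,\mathcal G)$.

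The output format does not affect our SQ bounds. The lower bound allows any format. The upper bounds reach accuracy $\epsilon/2$, so a search without further queries yields a member of the class with accuracy $\epsilon$. Such a member can be sampled and evaluated in $2^{O(d)}\mathrm{poly}(n)$ arithmetic operations.

### 3.2 Posterior biases

Let $V\subseteq\mathbb F_2^n$ be a subspace. Let $Y\sim U_V$, and let $X=Y+\eta$, where $\eta$ is the noise. For a linear functional $s$ on $V$ define
$$
\chi_s(y)=(-1)^{s(y)},\qquad \phi_s(x)=\mathbb E[\chi_s(Y)\mid X=x],\qquad \beta_s=\mathbb E\,\phi_s(X)^2 .
$$

**Lemma 1 (Posterior biases).**

1. $T(\chi_sU_V)=\phi_s\tilde U_V$, and $\|T(\chi_sU_V)\|_1=\mathbb E|\phi_s(X)|\le\sqrt{\beta_s}$.
2. $\mathbb E[\phi_s(X)\phi_t(X)]=0$ for $s\ne t$.
3. $\tilde P[\phi_s]=\beta_sP[\chi_s]$ for every distribution $P$ on $V$.

*Proof.* The first item is Bayes' rule followed by Cauchy–Schwarz. Translation by $y\in V$ preserves $U_V$, so $\phi_s(x+y)=\chi_s(y)\phi_s(x)$. Hence
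$$
\mathbb E[\phi_s(X)\phi_t(X)]=\mathbb E[\phi_s(X)\chi_t(Y)]=\mathbb E[\phi_s(\eta)]\,\mathbb E[\chi_s(Y)\chi_t(Y)].
$$
This proves the second item and shows that $\beta_s=\mathbb E\phi_s(\eta)$. The third item follows from the same translation rule. ∎

## 4. Hardness of learning local Clifford circuits under readout noise

**Theorem 1 (Doubly exponential lower bound).** *There are constants $c,d_0,n_0$ such that the following holds whenever $n\ge n_0$, $d\ge d_0$ and $\kappa^d\le n^{1-\gamma}$. Every learner for $\mathcal N(n,d,\mathrm{Cl}(4))$ with tolerance $\tau$ makes at least*
$$
\tau^2\exp\bigl(\kappa^{\,d-c\sqrt d}\ln n\bigr)
$$
*queries.*

The same construction obstructs learning from samples. In LPN of dimension $B$, one must find $s\in\mathbb F_2^B$ from independent examples $(a,s\cdot a+\eta)$, with $a$ uniform and $\eta\sim\mathrm{Bernoulli}(p)$. An *evaluator* for a distribution is an algorithm that computes its probabilities.

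**Theorem 2 (Hardness from samples).** *Let $\epsilon\le(1-2p)/16$, $d\ge d_0$ and $n\ge c\kappa^d$, for suitable constants $c,d_0$. Suppose that an algorithm, given samples from any member of $\mathcal N(n,d,\mathrm{Cl}(4))$, outputs with probability at least $2/3$ an evaluator for an $\epsilon$-close distribution. Suppose also that the algorithm and its evaluator run in time $t$. Then LPN of noise rate $p$ and dimension $\kappa^{d-O(\sqrt d)}$ can be solved with probability at least $1/2$ in time $\mathrm{poly}(t,n)$.*

The proof is in Appendix C. In particular, if LPN has no polynomial-time algorithm, the efficient evaluator learner of [1] cannot be extended to noisy outputs at depth $\delta\log n$, for any fixed $\delta>0$.

## 5. Proof of Theorem 1

### 5.1 Warm-up: a hidden parity without noise

Take uniform bits $a_1,\dots,a_N$ and $r_1,\dots,r_{N-1}$, put $r_0=r_N=0$, and set
$$
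v_i=r_{i-1}+r_i+s_ia_i .
$$
Then $(v,a)$ is uniform subject to $\sum_iv_i=s\cdot a$. This is the trick of [13]. Each output depends on three nearby random bits, so a Clifford circuit of constant depth produces it. The $r_i$ are hidden by final Hadamard gates, as in Lemma 3 below.

The usual parity argument [10] now gives a $\tau^22^{\Omega(n)}$ lower bound, so Conjecture 1 of [1] is false. Under noise, however, the constraint has bias at most $(1-2p)^N$. We must protect it.

### 5.2 A code that protects all candidate parities

Let $c_0=115$, and fix a constant integer $k_0$ with $c_0Z^{k_0}\le1/2$. Let $k\ge k_0$, and let $w\ge2$ be even.

A *strip* consists of $N=Bw$ cells, grouped into $B$ blocks of $w$ consecutive cells. It encodes a message $(v,a)\in\mathbb F_2^N\times\mathbb F_2^B$. Put
$$
u_i=\sum_{\max(0,\,i-w)<t\le i}v_t,\qquad b_i=a_{\lceil i/w\rceil}.
$$
Cell $i$ contains $k$ copies of each of $u_i$, $b_i$ and $u_i+b_i$, together with $k_0$ copies of $v_i$. The *logical content* of the strip is $(\sum_iv_i,\,a)$.

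**Lemma 2 (Decoding a strip).** *Nearest-codeword decoding returns the wrong logical content with probability at most*
$$
2Nc_0^wZ^{2kw}+2wc_0Z^{2k}.
$$

*Proof.* See Appendix A. ∎

A *chain* consists of $R$ separately encoded strips placed side by side. Its message is $(v,a)\in\mathbb F_2^{RN}\times\mathbb F_2^{RB}$. Let $Q$ be the law of the encoding of a uniform message. For a secret $s\in\mathbb F_2^{RB}$, let $P_s$ be $Q$ conditioned on
$$
\sum_{i=1}^{RN}v_i+s\cdot a=0. \tag{1}
$$

### 5.3 Preparing the chain

**Lemma 3 (Depth of the encoder).** *There is a constant $c_1$ such that $P_s$ is produced by a brickwork Clifford circuit on $O(RNk)$ qubits of depth at most $\frac32kw+c_1(k+w)$. The circuit's other output bits are independent of the encoded word, and their positions and law do not depend on $s$.*

*Proof.* Number the cells $1,\dots,RN$ and put $j(i)=\lceil i/w\rceil$. The *seeds* are the uniform bits $a_j$ and $r_1,\dots,r_{RN-1}$. Set $r_0=r_{RN}=0$ and
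$$
v_i=r_{i-1}+r_i+\mathbf 1[i\equiv1\bmod w]\;s_{j(i)}a_{j(i)} .
$$
This is a bijection from seeds to messages satisfying (1). The sum defining $u_i$ telescopes and contains exactly one block start. Therefore
$$
u_i=r_i+r_{\pi(i)}+s_{j(i)}a_{j(i)},\qquad \pi(i)=\max\bigl(i-w,\;N\lfloor (i-1)/N\rfloor\bigr).
$$
So each cell depends on at most four seeds. The seed $r_t$ is needed only in cells $t,\dots,t+w$, and $a_j$ only in block $j$.

Append $w/2$ empty cells on the right. Assign $r_t$ to cell $t+w/2$, and assign $a_j$ to cell $(j-1)w+w/2$. Each cell is assigned at most two seeds, and each seed must travel at most $w/2$ cells.

Physically, a cell is a *port* of $O(1)$ qubits followed by a *corridor* of $3k+k_0$ qubits. A port has two travel qubits at each end, and storage qubits between them. In $O(1)$ layers, each port creates its seeds with Hadamard gates. It copies them by CNOT gates to both pairs of travel qubits, and to storage if needed.

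Now repeat the following round $w/2$ times.

1. Reverse the segment formed by each interior corridor and its four adjacent travel qubits. These segments are disjoint. Alternating layers of SWAP gates reverse a segment in as many layers as it has qubits, so this takes $3k+O(1)$ layers. The corridors remain in the zero state.
2. Each port copies into storage those arriving seeds that it needs, and exchanges its two pairs of travel qubits. This takes $O(1)$ layers.

Every port now holds the seeds that its cell needs. In $O(k)$ further layers of CNOT and SWAP gates, it writes the cell's word into its corridor.

The state is now a uniform superposition, over all seeds, of computational basis states. The encoded word determines the seeds. Hence, conditioned on the word, the ports are in a computational basis state. A final Hadamard gate on every port qubit makes the port outcomes uniform and independent of the word. The total depth is $\frac w2(3k+O(1))+O(k)$. ∎

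Given $d$, put $w=2\lceil\sqrt d\rceil$. Let $k$ be the largest integer for which the depth bound in Lemma 3 is at most $d$. Then $k=\Theta(\sqrt d)$ and $4d/3-O(\sqrt d)\le2kw\le4d/3$. Put
$$
B=\left\lfloor \frac{Z^{-2kw}}{16\,w\,c_0^w}\right\rfloor=\kappa^{\,d-O(\sqrt d)}. \tag{2}
$$
For $d\ge d_0$, each term in Lemma 2 is at most $1/8$. So a strip is decoded correctly with probability at least $3/4$. A chain occupies $O(R\kappa^d)$ qubits.

### 5.4 From decoding to query complexity

*Proof of Theorem 1.* Take $R=\lfloor\frac\gamma4\log_2n\rfloor$. Apply Section 3.2 to the support of $Q$, writing $\chi_s,\phi_s,\beta_s$ for the functional on the left of (1). These functionals are distinct and nonzero. By Lemma 1,
$$
\tilde P_s=(1+\phi_s)\tilde Q,
$$
and the $\phi_s$ are orthogonal with mean zero under $\tilde Q$.

Under $Q$ the strips are independent, and $\chi_s$ is a product of one factor per strip. The decoder's guess for each factor has correlation at least $1/2$ with it. Hence $\mathbb E|\phi_s|\ge2^{-R}$, and $4^{-R}\le\beta_s\le1$.

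By the pigeonhole principle, there are $\beta\ge4^{-R}$ and a set $S$ of at least $2^{RB}/(2R)$ secrets such that $\beta\le\beta_s\le2\beta$ for all $s\in S$. Put
$$
c_2=\frac{32}{1-2\epsilon},\qquad M=\lceil c_2/\beta\rceil,\qquad D_s=\tilde P_s^{\otimes M},\qquad D_*=\tilde Q^{\otimes M}.
$$
The $M$ chains occupy $O(n^{\gamma/2}\cdot\log n\cdot n^{1-\gamma})\le n$ qubits. Thus each $D_s$ belongs to the class, up to independent bits with a known law, which we omit.

*The targets are far apart.* Let $s\ne t$ in $S$. Consider the sum of $\phi_s$ over the $M$ chains. Its mean is $M\beta_s$ under $D_s$ and $0$ under $D_t$. Its variance is at most $2M\beta_s$ under both, because the single-chain densities are at most $2$. Chebyshev's inequality at the threshold $M\beta_s/2$ gives
$$
\mathrm d_{\rm TV}(D_s,D_t)\ge1-\frac{16}{M\beta_s}\ge\frac12+\epsilon>2\epsilon .
$$

*A query excludes few targets.* The functions $D_s/D_*-1$ are orthogonal in $L^2(D_*)$. Their squared norms are $(1+\beta_s)^M-1\le c_3:=e^{2c_2+1}$. For any query $\phi$, Bessel's inequality gives
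$$
\sum_{s\in S}\bigl(D_s[\phi]-D_*[\phi]\bigr)^2\le c_3 .
$$
So $D_*[\phi]$ is a valid answer for all but $c_3/\tau^2$ secrets.

Let the oracle give this answer whenever it is valid, and fix the learner's randomness. After $q$ queries, the transcript is the same for all but $qc_3/\tau^2$ secrets. The resulting output is $\epsilon$-close to at most one target. Averaging over the randomness and over $S$ gives
$$
\tfrac23|S|\le qc_3/\tau^2+1 .
$$
For large $n$ this implies $q\ge\tau^2e^{RB/2}$, and (2) completes the proof. ∎

## 6. A matching statistical query learner

**Theorem 3 (Clifford circuits).** *For all $n\ge2$ and $d\ge1$,*
$$
\ln\mathrm{SQC}(n,d,\mathrm{Cl}(4))=O(d^2\kappa^d\ln n).
$$

**Theorem 4 (Arbitrary gates).** *For all $n\ge2$ and $d\ge1$,*
$$
\ln\mathrm{SQC}(n,d,\mathrm U(4))\le\kappa^{3d/2+O(\sqrt d)}\ln n .
$$

Theorem 4 is proved in Appendix D.

**Corollary 1 (Depth thresholds).** *If $\mathrm{Cl}(4)\subseteq\mathcal G\subseteq\mathrm U(4)$, then $\mathrm{SQC}(n,d(n),\mathcal G)$ is polynomially bounded if and only if $d(n)$ is bounded. Moreover, for each fixed $\delta>0$,*
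$$
\mathrm{SQC}\bigl(n,\lfloor\delta\log_\kappa n\rfloor,\mathrm{Cl}(4)\bigr)=\exp\bigl(n^{\min(\delta,1)+o(1)}\bigr).
$$

*Proof.* The cost is monotone in the depth and in the gate set. The lower bounds follow from Theorem 1 with $\tau=1/q$, reducing the depth to $\lfloor(1-\gamma)\log_\kappa n\rfloor$ when necessary, with $\gamma$ arbitrarily small. The upper bounds are Theorems 3 and 4, together with the bound $e^{O(n)}$ obtained by estimating every probability. ∎

### 6.1 Proof of Theorem 3

We first describe the constraints of a shallow circuit. We then discard those that noise destroys, and show that the remaining long ones lie in a short list.

The noiseless distribution $P$ is uniform on an affine subspace [1, 21]. Let $C$ be its space of *checks*, meaning the vectors $s$ for which $s\cdot y$ is constant on the support. For a subspace $F\subseteq C$, let $P_F$ be uniform on the strings that satisfy the checks in $F$ with their true values.

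Put $m=2d$. A *window* is an interval of $m+1$ sites. A vector supported in a window is *light* if its weight is at most $2(m+1)/3$. The *extent* of a nonzero vector is the smallest interval containing its support, and its *length* is the size of that interval. For a subspace $V$, let $V_I$ consist of its vectors supported in $I$.

Call a subspace *splittable* if, whenever one of its vectors vanishes on $m$ consecutive sites, the parts to the left and right of those sites also belong to it. The space $C$ is splittable. Indeed, outputs separated by $m$ sites have disjoint backward light cones and are independent. Two independent bits with constant sum are both constant.

A *trellis basis* is a basis whose extents have distinct left endpoints and distinct right endpoints. The following facts are of a standard kind [16], and are proved in Appendix B.

**Lemma 4 (Splittable spaces).** *Let $n>m$ and let $F\subseteq\mathbb F_2^n$ be a subspace.*

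1. *$F$ has a trellis basis. The extent of a sum of distinct vectors from such a basis contains the extent of every summand.*
2. *$F$ is splittable if and only if $F^\perp$ is spanned by vectors supported in windows.*
3. *If $F$ is splittable, then every subset of a trellis basis spans a splittable space. Moreover, for every window $W$, the basis vectors whose extents meet $W$ have linearly independent restrictions to $W$.*

The next lemma is the source of the exponent $2/3$.

**Lemma 5 (Two-thirds rule).** *If $z,z'$ are supported in a window $W$, then one of $z,z',z+z'$ is light. Consequently, for any subspace $V$, at most one nonzero functional on $V_W$ vanishes on all its light vectors.*

*Proof.* Each site contributes at most $2$ to the sum of the three weights. If there were two such functionals, we could choose $z,z'\in V_W$ on which they take the values $(1,0)$ and $(0,1)$. Then none of the three vectors could be light. ∎

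Write $\psi_W$ for this functional, with $\psi_W=0$ if there is none.

**Lemma 6 (Noise hides repeated shifts).** *Let $\alpha_h=pZ^h/(h+1)$. Suppose that nonzero vectors $z_1,\dots,z_K$ have disjoint supports, have weights at most $h$, and are congruent modulo $F^\perp$. Then $\tilde P_F$ is within total variation distance $(1-\alpha_h)^K$ of its translate by $z_1$.*

*Proof.* Let $\nu_j$ be the noise law on the $t\le h$ sites in the support of $z_j$. The measure $\min(\nu_j(\cdot),\nu_j(\cdot+z_j))$ is invariant under translation by $z_j$. Its mass is at least
$$
\binom t{\lceil t/2\rceil}p^{\lceil t/2\rceil}(1-p)^{\lfloor t/2\rfloor}\ge\frac{pZ^t}{t+1}\ge\alpha_h .
$$
The supports are disjoint. So, apart from mass at most $(1-\alpha_h)^K$, the full noise law is a sum of measures each invariant under some $z_j$. After convolution with $P_F$, each of these is also invariant under $z_1$. ∎

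Set
$$
\zeta=\frac{\epsilon}{4n},\qquad K=\Bigl\lceil\frac{\ln(1/\zeta)}{\alpha_{2(m+1)/3}}\Bigr\rceil,\qquad K'=\Bigl\lceil\frac{\ln(1/\zeta)}{\alpha_{m+1}}\Bigr\rceil,
$$
and put $\ell=3(m+1)K$ and $L=(m+1)K'$. Then $\ell=\Theta(d^2\kappa^d\ln n)$ and $L/K=e^{O(d)}$.

Let $H$ be spanned by the checks of length at most $\ell$, and let $V=H^\perp$. We assume $n>\ell$, since otherwise $H=C$ and the first step of the algorithm below finds $P$ exactly.

A window $W$ is *weak* for $s$ if $s\cdot z=1$ for some light $z\in V_W$. The *core* of $s$ is its extent with $\ell$ sites removed from each end. The core may be empty.

**Lemma 7 (Pruning).** *There is a subspace $F$ with $H\subseteq F\subseteq C$ and $\mathrm d_{\rm TV}(\tilde P,\tilde P_F)\le\epsilon/8$, and a basis $s_1,\dots,s_J$ of $F$ modulo $H$, such that for every $j$:*

1. *$s_j$ has length less than $L$, and is nonzero on $V_W$ for every window $W$ inside its extent;*
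2. *every $s_i$ with $i\ne j$ vanishes on the core of $s_j$;*
3. *the core of $s_j$ does not contain $K$ disjoint windows that are weak for $s_j$.*

*Proof.* Start with $F=C$. Suppose some $z\in V\setminus F^\perp$ is supported in a window, and translation by $z$ moves $\tilde P_F$ by at most $\zeta$. Then replace $F$ by $F\cap z^\perp$.

This averages $\tilde P_F$ with its translate, and so moves it by at most $\zeta/2$. The new space still contains $H$, and is splittable by Lemma 4(2). The process stops after at most $n$ steps, with total error at most $\epsilon/8$. By Lemma 6, the final space has the following property.

> $(*)$ No nonzero class of $V/F^\perp$ has light representatives in $K$ disjoint windows, or arbitrary representatives in $K'$ disjoint windows.

Take a trellis basis of $F$. By Lemma 4(1), its vectors of length at most $\ell$ span $H$. Let $s_1,\dots,s_J$ be the other basis vectors.

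The class of $z\in V$ is determined by $(s_i\cdot z)_i$. Let $\omega_j$ be the class for which only the $j$th entry is $1$. By the independence in Lemma 4(3), every window inside the extent of $s_j$ supports a representative of $\omega_j$. Together with $(*)$, this proves item 1.

Suppose the extents of $s_i$ and $s_j$ share at least $\ell$ sites. Then they share $3K$ disjoint windows. By Lemma 5, each of these supports a light representative of $\omega_i$, $\omega_j$ or $\omega_i+\omega_j$. One of the three classes occurs $K$ times, contradicting $(*)$. But an interval of length greater than $\ell$ that meets the core of $s_j$ shares more than $\ell$ sites with its extent. This proves item 2.

By item 2, any $z\in V$ supported in the core of $s_j$ with $s_j\cdot z=1$ represents $\omega_j$. So item 3 also follows from $(*)$. ∎

The pruning is only part of the analysis. The learner does not know $F$, but can list all possibilities for each $s_j$.

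**Lemma 8 (A short list).** *From $H$ one can construct a list $\mathcal L$ of $e^{O(\ell)}$ functionals on $V$ that contains the restriction to $V$ of every $s_j$.*

*Proof.* A *description* consists of:

- an interval $E$ with $|E|<L$;
- a set $G\subseteq E$, formed by the first and last $\ell+m$ sites of $E$ and fewer than $K$ subintervals of length $3m+1$;
- a vector $g$ supported in $G$.

On each $V_W$, a description prescribes the functional $z\mapsto g\cdot z$ if $W\cap E\subseteq G$, and $\psi_W$ otherwise. By Lemma 4, $H$ is splittable and the spaces $V_W$ span $V$. So at most one functional on $V$ agrees with all the prescriptions. Put it in $\mathcal L$ if it exists. Then
$$
|\mathcal L|\le n^2\binom{L+K}{K}2^{2(\ell+m)+(3m+1)K}=e^{O(\ell)},
$$
where we used $\binom{L+K}K\le\bigl(e(1+L/K)\bigr)^K=e^{O(dK)}$.

To describe $s_j$, let $E$ be its extent. Choose a maximal disjoint family of weak windows in its core. This family has fewer than $K$ members. Enlarge each by $m$ sites on both sides to obtain the subintervals defining $G$, and let $g$ be $s_j$ restricted to $G$.

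The prescription is clearly correct when $W\cap E\subseteq G$. Otherwise $W$ contains a site of $E\setminus G$. Then $W$ lies in the core and is disjoint from the chosen family, so by maximality it is not weak. Thus $s_j$ vanishes on the light vectors of $V_W$. It is nonzero on $V_W$ by Lemma 7(1), and hence equals $\psi_W$ there. ∎

It remains to show that long checks can be tested one at a time. We use $\phi_s$ and $\beta_s$ from Section 3.2, with $V=H^\perp$.

**Lemma 9 (Undetectable checks can be dropped).** *Let $s=s_j$, and let $F'$ be spanned by $H$ and any of the other $s_i$. Then*
$$
\mathrm d_{\rm TV}\bigl(\tilde P_{F'+\langle s\rangle},\tilde P_{F'}\bigr)\le\tfrac12(1-2p)^{-2\ell}\sqrt{\beta_s}.
$$

*Proof.* Let $E$ and $I$ be the extent and core of $s$. For every affine space $y+A$,
$$
\|T_I(\chi_sU_{y+A})\|_1=\|T_I(\chi_sU_{A_I})\|_1 . \tag{3}
$$
Indeed, fixing the bits outside $I$ leaves a uniform coset of $A_I$. Moving to another coset only translates the signed measure and possibly changes its sign.

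Let $\Lambda=\|T_I(\chi_sU_{V_I})\|_1$. Lemma 7(2) gives $(F'^\perp)_I=V_I$. Also $P_{F'+\langle s\rangle}-P_{F'}=\pm\chi_sP_{F'}$. The noise outside $I$ contracts the $\ell_1$ norm, so by (3) the distance in the statement is at most $\Lambda/2$.

Now let $A$ be the projection of $V$ onto $E$. Every check of length at most $\ell$ that meets $I$ lies inside $E$. So if a vector of $V$ vanishes on $E\setminus I$, its part in $I$ also belongs to $V$. This shows $A_I=V_I$.

The inverse of the one-bit noise channel has $\ell_1$ operator norm $(1-2p)^{-1}$, and $|E\setminus I|\le2\ell$. Lemma 1(1), marginalization to $E$, and (3) therefore give
$$
\sqrt{\beta_s}\ \ge\ \|T(\chi_sU_V)\|_1\ \ge\ \|T_E(\chi_sU_A)\|_1\ \ge\ (1-2p)^{2\ell}\Lambda .\qquad∎
$$

> **Algorithm.** Put $\theta=\zeta^2(1-2p)^{4\ell}$ and use tolerance $\theta/3$.
>
> 1. Query every parity of length at most $\ell$. Recover $H$ and the values of its checks. Translate the sample space so that these values are zero.
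> 2. Construct $\mathcal L$.
> 3. For each $s\in\mathcal L$, query $\phi_s$. If the answer has absolute value above $\theta/2$, accept $s$ as a check, with its value given by the sign.
> 4. Let $\hat C$ be spanned by $H$ and the accepted checks. Output $\tilde P_{\hat C}$.

*Proof of Theorem 3.* A parity of weight $h$ has noisy expectation $\pm(1-2p)^h$ if it is a check, and $0$ otherwise. So step 1 is exact, and afterwards $P$ is supported on $V$.

By Lemma 1(3), $\tilde P[\phi_s]$ is $\pm\beta_s$ for a check and $0$ otherwise. Step 3 therefore accepts only true checks, with their correct values. By Lemma 8, it accepts every $s_j$ with $\beta_{s_j}\ge\theta$.

Let $F^-$ be spanned by $H$ and these $s_j$. Delete the other $s_j$ from the basis of $F$ one at a time. By Lemma 9, each deletion costs at most $\zeta/2$. With Lemma 7, this gives $\mathrm d_{\rm TV}(\tilde P,\tilde P_{F^-})\le\epsilon/4$.

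We have $F^-\subseteq\hat C\subseteq C$. Adding a uniform element of $\hat C^\perp$ sends $\tilde P$ to $\tilde P_{\hat C}$ and fixes $\tilde P_{F^-}$. Data processing and the triangle inequality give $\mathrm d_{\rm TV}(\tilde P,\tilde P_{\hat C})\le\epsilon/2$.

Finally, the number of queries is at most $n2^\ell+|\mathcal L|$. Both this number and $3/\theta$ are $e^{O(\ell)}$. ∎

## 7. Discussion and open questions

Under constant readout noise, each additional layer of a one-dimensional Clifford circuit multiplies the logarithm of the SQ cost by $\kappa$, up to lower-order terms, until the system size intervenes. The base combines the Bhattacharyya parameter $Z$ of the readout, the light-cone width $2d$ and the Plotkin fraction $2/3$. Several questions remain.

**Arbitrary gates:** For universal gates we know the exponent of $\kappa$ only up to the factor $3/2$. The proof of Theorem 3 uses linearity, whereas the Plotkin bound also holds for nonlinear codes. This motivates the following conjecture.

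**Conjecture 1.** *$\ln\mathrm{SQC}(n,d,\mathrm U(4))\le\kappa^{d+o(d)}\ln n$ as $d\to\infty$, uniformly in $n$.*

**Tolerance:** Theorem 1 covers every tolerance, but our learner uses tolerance $e^{-\Theta(\ell)}$. We do not know whether the same number of queries suffices with inverse-polynomial tolerance.

**Noisy gates:** The encoder of Lemma 3 is not fault tolerant. A fault during transport could also affect the output in a way that reveals the secret. Our lower bound does not apply to noise in every layer.

**Generators from samples:** Theorem 2 concerns evaluators. Our reduction does not cover a learner that outputs only a sampler.

## Appendix A. Proof of Lemma 2

Represent cell $i$ by the symbol $(v_i,u_i,b_i)$. The code is defined by the constraints
$$
u_i+u_{i-1}=v_i+v_{i-w}\qquad(1\le i\le N),
$$
where variables with nonpositive index are zero, together with $b_i=b_{i-1}$ within each block.

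Join two cells if their distance is $1$, $w-1$ or $w$. This graph has maximum degree at most $6$, and the cells in any one constraint are pairwise adjacent. So the restriction of a codeword to a connected component of its nonzero cells is again a codeword.

Suppose the decoder returns the wrong logical content. The difference between the decoded and transmitted words then has a component $g$ with nonzero logical content. Adding $g$ to the decoded word cannot bring it closer to the received word. Hence the noise flipped at least half of the bits in the support of $g$. For fixed $g$ of Hamming weight $|g|$, the Chernoff bound shows that this has probability at most $Z^{|g|}$.

Call a cell of $g$ *strong* if $(u_i,b_i)\ne(0,0)$. A strong cell has weight at least $2k$, and every nonzero cell has weight at least $k_0$. We need two observations.

- Every nonzero codeword has a strong cell. This is clear if $a\ne0$. Otherwise, the first $i$ with $v_i=1$ has $u_i=1$.
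- If $g$ has nonzero logical content and vanishes on the last $w$ cells, then it has at least $w$ strong cells. This is clear if $a\ne0$. Otherwise $\sum_tv_t=1$. The sum of the $u_i$ over any residue class modulo $w$ counts each nonzero $v_t$ exactly once. So every residue class contains an $i$ with $u_i=1$.

In a graph of maximum degree $\Delta$, at most $(e\Delta)^t$ connected sets of size $t$ contain a given vertex [18]. There are seven nonzero symbols. So at most $(42e)^t\le c_0^t$ connected codewords with $t$ nonzero cells contain a given cell.

Treat separately the components that avoid the last $w$ cells and those that meet them. The failure probability is at most
$$
N\sum_{t\ge w}c_0^tZ^{2kw+k_0(t-w)}+w\sum_{t\ge1}c_0^tZ^{2k+k_0(t-1)}.
$$
Both series have ratio $c_0Z^{k_0}\le1/2$, which gives the claim. ∎

## Appendix B. Proof of Lemma 4

*Item 1.* Choose a basis of minimum total length. If two of its vectors shared a left or a right endpoint, we could replace the longer one (either one, in a tie) by their sum and reduce the total. So the endpoints are distinct. In a sum of distinct basis vectors, the leftmost and rightmost endpoints therefore cannot cancel.

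*Item 2.* Suppose $F^\perp$ is spanned by vectors supported in windows, and $s\in F$ vanishes on $m$ consecutive sites. No window meets both sides of this gap. So each spanning vector is orthogonal to both parts of $s$, and both parts lie in $F$.

Conversely, let $F$ be splittable. Let $t$ be orthogonal to every vector of $F^\perp$ that is supported in a window. By duality, $t$ agrees with some element of $F$ on each window. We must show $t\in F$.

Suppose $t$ agrees with $f\in F$ on $[1,j]$, where $m+1\le j<n$. On the window $[j-m+1,j+1]$, the vector $t+f$ agrees with some $h\in F$. Then $h$ vanishes on $[j-m+1,j]$, so its part $h'$ to the right of $j$ lies in $F$. Now $f+h'$ agrees with $t$ on $[1,j+1]$. Induction from $j=m+1$ gives $t\in F$.

*Item 3.* Suppose $s\in F$ vanishes on an interval of at least $m$ sites. Its left and right parts lie in $F$. By item 1, their expansions use only basis vectors lying wholly to the left, or wholly to the right, of the interval. These two expansions are disjoint and together form the expansion of $s$.

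This proves that subsets of the basis span splittable spaces. It also shows that a vector vanishing on a window $W$ uses no basis vector whose extent meets $W$, which is the required independence. ∎

## Appendix C. Proof of Theorem 2

Use one strip, with $B$ as in (2). In the circuit of Lemma 3, make $r_N$ a uniform seed too, and omit the final Hadamard gate on one stored copy of it. The message $(v,a)$ is now uniform, and this extra output bit is
$$
y=r_N=\sum_iv_i+s\cdot a .
$$
Let $D$ be the noisy output distribution. Write its samples as $(x,\tilde y)$, where $x$ contains all other bits.

Given an LPN example $(a,s\cdot a+\eta)$, choose $v$ uniformly and generate $x$ from $(v,a)$. This does not require $s$. Adding $\sum_iv_i$ to the label gives an exact sample from $D$.

Run the learner on such samples, and suppose that it returns an evaluator for $\hat D$ within distance $\epsilon$ of $D$. Let $h(x)$ maximize $\hat D(x,\cdot)$. Since $h$ is an optimal predictor under $\hat D$, its error for $\tilde y$ under $D$ exceeds the optimum by at most $2\epsilon$.

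A predictor with error $\delta$ for $y$ has error $p+(1-2p)\delta$ for $\tilde y$. By Lemma 2, some predictor has $\delta\le1/4$. So $h$ predicts $y$ with error at most
$$
\frac14+\frac{2\epsilon}{1-2p}\le\frac38 .
$$

For any chosen $a$, we can generate $v$ and $x$ and return $h(x)+\sum_iv_i$. For uniform $a$, this equals $s\cdot a$ with probability at least $5/8$. Given such a predictor, the Goldreich–Levin algorithm [19] produces, with high probability and in polynomial time, a list containing $s$. Fresh LPN examples identify $s$ in this list. ∎

## Appendix D. Proof of Theorem 4

We bound the conditional mutual information of $X\sim\tilde P$, and then reconstruct the distribution from its marginals, as in [5, 8]. Put $m=2d$ and $\alpha=\frac12Z^mp^{\sqrt m}$.

**Sequential description.** Apply the gates in the backward light cone of sites $1,\dots,i$, and measure those sites. This leaves a state on sites $i+1,\dots,i+d$, which we call the *bond*. All later sites are still in $|0\rangle$.

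Advancing from $i$ to $i+m$ maps a bond state $\rho$ to subnormalized states $\rho_y$ of the next bond, indexed by the noiseless outcome $y\in\{0,1\}^m$. The backward light cone of the new bond misses the old bond. Hence $\sum_y\rho_y=\omega$ does not depend on $\rho$. With noise, the step is described by the maps
$$
M_x(\rho)=\sum_yT(x|y)\rho_y .
$$

**One step contracts.** If $x$ and $y$ differ in at most $m/2+\sqrt m$ places, then $T(x|y)\ge2\alpha\,2^{-m}$. For each $y$, Hoeffding's inequality shows that this covers all but a fraction $e^{-2}$ of the strings $x$. So for any operators $0\le\Pi_x\le\mathbb 1$,
$$
\sum_x\operatorname{tr}\Pi_xM_x(\rho)\ge2\alpha\Bigl(2^{-m}\sum_x\operatorname{tr}\Pi_x\omega-e^{-2}\Bigr).
$$
Add the same inequality for $\mathbb 1-\Pi_x$ and another state $\sigma$. The right side becomes $2\alpha(1-2e^{-2})\ge\alpha$. Taking $\Pi_x$ to project onto the negative part of $M_x(\rho-\sigma)$ gives
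$$
\sum_x\operatorname{tr}\bigl(M_x(\rho-\sigma)\bigr)_-\le1-\alpha. \tag{4}
$$

For Hermitian $\Delta$, let $g(\Delta)=\min(\operatorname{tr}\Delta_+,\operatorname{tr}\Delta_-)$. Up to sign, $\Delta$ equals $g(\Delta)(\rho-\sigma)$ plus a positive operator, for some states $\rho,\sigma$. Thus (4) implies
$$
\sum_xg(M_x\Delta)\le(1-\alpha)g(\Delta).
$$
This inequality can be iterated. Measurements do not increase $g$.

**Conditional mutual information.** Let $a$ denote the first $i$ noisy bits, $b$ the next $jm$ bits, and $c$ the following bit. Let $\rho_a$ be the bond state conditioned on $a$, and put $\sigma=\sum_a\tilde P(a)\rho_a$. For every $t>0$,
$$
\sum_bg\bigl(\tilde P(b,\cdot\mid a)-t\tilde P(b,\cdot)\bigr)\le(1-\alpha)^jg(\rho_a-t\sigma), \tag{5}
$$
where vectors are regarded as diagonal matrices. The last factor is at most $\min(1,t)$, and vanishes for $t\ge1/\tilde P(a)$.

For positive vectors $\mu,\nu$ with total masses $|\mu|,|\nu|$, we have
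$$
g(\mu-t\nu)=\min(|\mu|,t|\nu|)-\sum_c\min(\mu_c,t\nu_c).
$$
Also $\int_0^\Gamma\min(x,ty)\,dt/t=x+x\ln(\Gamma y/x)$ for $\Gamma\ge x/y$. These give a form of the integral representation of relative entropy [20]:
$$
\int_0^\infty g(\mu-t\nu)\frac{dt}t=\sum_c\mu_c\ln\frac{\mu_c/|\mu|}{\nu_c/|\nu|}.
$$
Integrating (5) against $dt/t$ and averaging over $a$ yields
$$
I(a:c\mid b)\le(1-\alpha)^j\Bigl(1+\mathbb E\ln\frac1{\tilde P(a)}\Bigr)\le(1+n)(1-\alpha)^j .
$$

**Learning.** Choose $j=\Theta(\alpha^{-1}\ln n)$ so that this bound is at most $(\epsilon/4n)^2$. Use indicator queries to estimate each marginal on at most $jm+1$ consecutive sites to total variation error $\epsilon/(8n)$. The number of queries and the inverse tolerance are both $e^{O(jm)}$.

Output the Markov chain of order $jm$ whose transitions are the conditionals of these estimates. By Pinsker's inequality, truncating the past costs at most $\epsilon/(4n)$ per bit in expected total variation distance. Using an estimated marginal costs at most twice its error, which is another $\epsilon/(4n)$. Coupling the bits sequentially gives total error at most $\epsilon/2$.

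Finally, $jm\le Z^{-2d}e^{O(\sqrt d)}\ln n=\kappa^{3d/2+O(\sqrt d)}\ln n$. ∎
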